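\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathrm{A}}
\newcommand{\I}{\mathrm{I}}

\title{A Short Proof of the Vector Generalization of Costa's EPI\\ for Commuting Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vector form of Costa's entropy power inequality (EPI) is known to hold when its matrix parameter commutes with the noise covariance. We show that it is Shannon's EPI with one Gaussian summand, applied conditionally on the noisier observation. The proof needs neither a perturbation argument nor a strengthened EPI. Costa's original inequality is obtained as a special case.
\end{abstract}

\vspace{-3ex}

\begin{center}
\rule{0.5\textwidth}{.4pt}
\end{center}

Write $h(X)$ for the differential entropy of a random vector $X$ with density on $\mathbb{R}^n$, and set $N(X)=e^{\frac2n h(X)}$ and $N(X|V)=e^{\frac2n h(X|V)}$. Given an independent Gaussian vector $Z\sim\mathcal{N}(0,\Sigma_Z)$ and a symmetric matrix $0\preceq\A\preceq\I$, consider the inequality\footnote{Logarithms are natural, and $|\cdot|$ is the determinant. For \eqref{eq:costa} to have meaning, its three entropies must exist in $[-\infty,\infty]$, and we always assume that they do. We take $0\cdot\infty=0$.}
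\begin{align}
N(X+\A^{1/2}Z)\geq |\I-\A|^{1/n}N(X)+|\A|^{1/n}N(X+Z).\label{eq:costa}
\end{align}
The case $\A=a\I$ is due to Costa \cite{costa}, with shorter proofs by Dembo \cite{dembo} and Villani \cite{villani}, among others. Liu, Liu, Poor and Shamai \cite{llps} introduced the matrix version. Courtade, Han and Wu \cite{chw} showed that it is false in general, but true when $\A$ commutes with $\Sigma_Z$.

Two proofs of the commuting case appear in \cite{chw}. One specializes Courtade's strengthened EPI \cite{courtade}, whose proof combines a doubling argument, weak convergence and the classical EPI. The other repairs the argument of \cite{llps}, which differentiates along a path of matrices and bounds the derivative through the matrix I-MMSE relation.

Our aim is to show that one application of the classical EPI \cite{shannon,stam} is enough. We need it only in the form
\begin{align}
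N(U+G)\geq N(U)+N(G),\label{eq:epi}
\end{align}
where $U$ has finite entropy and finite second moments, and $G$ is an independent nondegenerate Gaussian vector. A short proof of \eqref{eq:epi} is recalled at the end of the note. Averaging over $V$, with Jensen's inequality for the convex function $t\mapsto\log(e^t+N(G))$, gives the familiar conditional version
\begin{align}
N(U+G|V)\geq N(U|V)+N(G).\label{eq:cepi}
\end{align}
Here $G$ is independent of $(U,V)$, the entropy $h(U|V)$ is finite, and the conditional laws of $U$ have finite second moments.

\begin{theorem}[\cite{llps,chw}]\label{thm:main}
Suppose that $X$ has a density on $\mathbb{R}^n$ and is independent of $Z\sim\mathcal{N}(0,\Sigma_Z)$. Then \eqref{eq:costa} holds for every symmetric matrix $\A$ with $0\preceq\A\preceq\I$ and $\A\Sigma_Z=\Sigma_Z\A$.
\end{theorem}

\begin{proof}
By commutativity we may take $Z=W+W'$, where $W\sim\mathcal{N}(0,\A\Sigma_Z)$, $W'\sim\mathcal{N}(0,(\I-\A)\Sigma_Z)$ and $X$ are independent; moreover, $W$ has the law of $\A^{1/2}Z$. Put
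\begin{align*}
Y=X+W,\qquad V=X+Z=Y+W',\qquad \alpha=|\A|^{1/n},\qquad\beta=|\I-\A|^{1/n}.
\end{align*}
We must show that $N(Y)\geq\beta N(X)+\alpha N(V)$. Assume for now that $\Sigma_Z$, $\A$ and $\I-\A$ are invertible and that $h(X)$, $h(Y)$ and $h(V)$ are finite.

The vector $G=W-\A Z$ is jointly Gaussian with $Z$, and $\mathbb{E}[GZ^T]=\A\Sigma_Z-\A\Sigma_Z=0$. It is therefore independent of $(X,V)$. Its covariance is $\A(\I-\A)\Sigma_Z$, so $N(G)=\alpha\beta N(Z)$. Now observe that
\begin{align}
Y=(\I-\A)X+\A V+G.\label{eq:bridge}
\end{align}
Given $V=v$, the term $\A V$ is a constant. The conditional density of $X$ is proportional to $f_X(x)f_Z(v-x)$, and thus has finite second moments. Applying \eqref{eq:cepi} with $U=(\I-\A)X$ yields
\begin{align}
N(Y|V)\geq\beta^2N(X|V)+\alpha\beta N(Z).\label{eq:key}
\end{align}
By the chain rule, $h(Y|V)=h(Y)+h(W')-h(V)$ and $h(X|V)=h(X)+h(Z)-h(V)$, both of which are finite. Since $N(W')=\beta N(Z)$, inequality \eqref{eq:key} reads
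\begin{align*}
\frac{\beta N(Y)N(Z)}{N(V)}\geq\frac{\beta^2N(X)N(Z)}{N(V)}+\alpha\beta N(Z).
\end{align*}
Multiplying by $N(V)/(\beta N(Z))$ gives $N(Y)\geq\beta N(X)+\alpha N(V)$, as required.

\medskip
Only the degenerate cases remain. First let $\Sigma_Z$ be invertible, and drop the other assumptions. Independent noise cannot decrease entropy, so $N(Y)\geq\beta N(X)$. We also have $N(Y)\geq\alpha N(V)$, which for $\alpha>0$ is the data processing inequality
\begin{align*}
h(Y)-h(W)=I(X;Y)\geq I(X;V)=h(V)-h(Z).
\end{align*}
Thus \eqref{eq:costa} holds if either term on its right vanishes, and it is trivial if $N(Y)=\infty$. Otherwise $\alpha,\beta>0$, and the same two bounds show that all three entropies are finite. This is the case treated above.

Finally, let $\Sigma_Z$ have rank $k<n$; we condition on the coordinates that receive no noise. Choose orthonormal coordinates in which $\A=\mathrm{diag}(a_1,\dots,a_n)$ and $\Sigma_Z$ is diagonal with its first $k$ entries positive. By the weighted AM-GM inequality,
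\begin{align}
x+y=\max_{0\leq\lambda\leq1}\Big(\frac{x}{\lambda}\Big)^{\lambda}\Big(\frac{y}{1-\lambda}\Big)^{1-\lambda}\qquad\text{for }x,y\in[0,\infty],\label{eq:amgm}
\end{align}
where a factor with exponent zero is omitted. Hence \eqref{eq:costa} is equivalent to having, for all $\lambda\in[0,1]$,
\begin{align}
h(Y)\geq\lambda h(X)+(1-\lambda)h(V)+\frac12\sum_{i=1}^nc_i,\qquad c_i=\lambda\log\frac{1-a_i}{\lambda}+(1-\lambda)\log\frac{a_i}{1-\lambda}.\label{eq:linear}
\end{align}
Again terms of weight zero are omitted, and we need consider only those $\lambda$ for which no term on the right is $-\infty$. Concavity of the logarithm gives $c_i\leq0$. This settles $k=0$, where $X=Y=V$. For $k\geq1$, write $X=(\bar X,S)$, $Y=(\bar Y,S)$ and $V=(\bar V,S)$, where $S$ consists of the last $n-k$ coordinates. Fubini's theorem gives
\begin{align*}
h(X)=\int\big[h(\bar X|S=s)-\log f_S(s)\big]f_S(s)\,ds,
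\end{align*}
and likewise for $Y$ and $V$. For almost every $s$, the invertible case gives the $k$-dimensional version of \eqref{eq:linear} for $\bar X,\bar Y,\bar V$ conditioned on $S=s$. Subtract $\log f_S(s)$ from both sides and integrate against $f_S$. The result is \eqref{eq:linear} with the sum restricted to $i\leq k$, which suffices because the remaining $c_i$ are nonpositive.
\end{proof}

\begin{remark}
The Markov chain $X\to Y\to V$ is the one used in \cite[Theorem 3]{courtade}, where the strengthened EPI is applied to $Y=X+W$. The classical EPI cannot be applied to that sum given $V$, because conditioning makes $X$ and $W$ dependent. Identity \eqref{eq:bridge}, the standard Brownian bridge decomposition of $Y$ between the endpoints $X$ and $V$, restores independence. The conditional EPI goes back to Bergmans \cite{bergmans}. Combining it with Gaussian regression is familiar from the work of Oohama \cite{oohama} on Gaussian sources; see also \cite[Proposition 2]{courtade}. Here the regression involves only the noise, so $X$ need not be Gaussian. We have not found this derivation of \eqref{eq:costa} in the literature, even for $\A=a\I$.
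\end{remark}

To make the note self-contained, we now prove \eqref{eq:epi} by the change of variables argument of Rioul \cite{rioul}. Moving a fraction $\varepsilon$ of the covariance of $G$ into $U$ leaves the law of $U+G$ unchanged, does not decrease $N(U)$, and multiplies $N(G)$ by $1-\varepsilon$. As $\varepsilon$ is arbitrary, we may assume that the density of $U$ is a Gaussian convolution, hence smooth and positive. After a linear map we may also assume $G\sim\mathcal{N}(0,\I)$.

Let $T$ be the Knothe map from $\mathcal{N}(0,\I)$ to the law of $U$. That is, $T_i(x_1,\dots,x_i)$ is the quantile of $U_i$ at level $\Phi(x_i)$, conditional on $U_j=T_j(x_1,\dots,x_j)$ for $j<i$, where $\Phi$ is the standard normal distribution function. This map is smooth and triangular, with $\partial_iT_i>0$. Fix $0<\lambda<1$, let $P,Q$ be independent standard Gaussian vectors, and realize
\begin{align*}
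G'=\sqrt{\lambda}\,P-\sqrt{1-\lambda}\,Q,\qquad G=\sqrt{1-\lambda}\,P+\sqrt{\lambda}\,Q,\qquad U=T(G').
\end{align*}
This is legitimate because $G'$ and $G$ are again independent and standard. With $t_i=\partial_iT_i(G')$, a change of variables gives $h(U)=h(G)+\mathbb{E}\sum_i\log t_i$. For fixed $Q$, the map $P\mapsto U+G$ is triangular with positive diagonal derivatives $\sqrt{\lambda}\,t_i+\sqrt{1-\lambda}$, and is therefore injective. A second change of variables and concavity of the logarithm give
\begin{align*}
h(U+G)\geq h(U+G|Q)&=h(P)+\mathbb{E}\sum_{i=1}^n\log\big(\sqrt{\lambda}\,t_i+\sqrt{1-\lambda}\big)\\
&\geq h(G)+\mathbb{E}\sum_{i=1}^n\Big(\lambda\log\frac{t_i}{\sqrt{\lambda}}+(1-\lambda)\log\frac{1}{\sqrt{1-\lambda}}\Big)\\
&=\frac n2\Big(\lambda\log\frac{N(U)}{\lambda}+(1-\lambda)\log\frac{N(G)}{1-\lambda}\Big).
\end{align*}
The choice $\lambda=N(U)/(N(U)+N(G))$ proves \eqref{eq:epi}.

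We end by recalling that the implication also runs in the other direction. Taking $X=U$, $\A=a\I$ and $Z=G/\sqrt{a}$ in \eqref{eq:costa}, and using $N(U+Z)\geq N(Z)$, gives $N(U+G)\geq(1-a)N(U)+N(G)$, which becomes \eqref{eq:epi} as $a\to0$. For this reason Costa's inequality is usually described as a strengthening of Shannon's EPI with a Gaussian summand. The proof of Theorem \ref{thm:main} shows that conditioning alone supplies this strengthening, both for scalar parameters and for commuting matrices.

\end{document}
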